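# Participation Privacy at Optimal Latency: A Buffering Recipe and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that publishes intermediate models can hide a user's participation by holding events in a randomized buffer before a standard private primitive aggregates them. Chan, Shi, Zhao and Zhou proved that this pipeline is private under feedback, at two costs: the primitive's $\varepsilon$ is charged twice, and the backlog at time $t$ is $O(\varepsilon^{-1}\log t\,\log(t/\delta))$. For $\varepsilon\le1$, we remove the double charge and determine the optimal latency. With $L=\ln(t+2)$ and $\lambda=\ln(1/\delta)$, our wrapper always has backlog and delay
$$O\Big(\varepsilon^{-1}\big(L^{3/2}\sqrt{\min\{L,\lambda\}}+\lambda\big)\Big).$$
We prove a matching lower bound for $\delta\le\varepsilon^2$ and $t\ge\mathrm{poly}(\lambda/\varepsilon)$. It covers every plug-in wrapper, including those that inspect, reorder or drop events. It also holds for typical events: all but an $O(\delta^{c}+t^{-c})$ fraction must wait this long, for an absolute constant $c>0$.

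## 1 Introduction

A streaming learner updates its model as users arrive and publishes the model as it goes. A user of such a system may want to hide that they took part at all. The two streams to be made indistinguishable then differ by one insertion or deletion, which moves every later event by one step. Standard continual-release mechanisms [DNPR10, CSS11] protect a change at a single position, so their guarantees do not apply.

Chan, Shi, Zhao and Zhou [CSZZ26] bridge this gap with a wrapper, RandBin. It cuts the stream into bins of random size and hands each bin to a downstream primitive after a random wait. By their main theorem, an adaptively $(\widehat\varepsilon,\widehat\delta)$-differentially private (DP) primitive and a buffering budget $(\varepsilon_b,\delta_b)$ give a pipeline that is
$$\big(\varepsilon_b+2\widehat\varepsilon,\ \delta_b+(1+e^{\widehat\varepsilon})\widehat\delta\big)\text{-DP}\tag{1}$$
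for single-edit streams under feedback. The backlog is $O(\varepsilon_b^{-1}\log t\log(t/\delta_b))$. The factor two arises because their coupling alters two bins. They relate the backlog of their scheduler to private counting, and explicitly stop short of a lower bound for general wrappers.

We settle both costs. Throughout, write
$$\Lambda(t,\delta):=L^{3/2}\sqrt{\min\{L,\lambda\}}+\lambda,\qquad L=\ln(t+2),\quad \lambda=\ln(1/\delta).$$

**Contributions.**

- **Lower latency.** We give a wrapper whose backlog and delay are $O(\Lambda(t,\delta_b)/\varepsilon_b)$ on every execution. Like RandBin, it needs no horizon, drops no events, and uses bins of size $\Theta(\varepsilon_b^{-1}\log(1/\delta_b))$.
- **A single charge for the primitive.** For $\widehat\varepsilon\le1$, we replace $2\widehat\varepsilon$ by $\widehat\varepsilon$ in (1), with the same $\delta$ and no further assumption on the primitive.
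- **A matching lower bound for all wrappers.** Any wrapper that supports such a plug-in guarantee must, on some stream, delay almost every event by $\Omega(\Lambda/\varepsilon)$.

The table compares the bounds, with the factor $1/\varepsilon$ and constants omitted.

| | $\lambda\le L$ | $L\le\lambda\le L^2$ | $\lambda\ge L^2$ |
|---|---|---|---|
| Backlog in [CSZZ26] | $L^2$ | $L\lambda$ | $L\lambda$ |
| Counting error in [ACHS26], with probability $1-\delta$ | $L^{3/2}\sqrt\lambda$ | $L\lambda$ | $L\lambda$ |
| Latency here, upper and lower bound | $L^{3/2}\sqrt\lambda$ | $L^2$ | $\lambda$ |

When $\lambda=\Theta(L)$ the three rows agree, and our lower bound shows that RandBin's backlog already had the optimal order.

**Results and organization.** Section 2 fixes the model. Section 3 states the end-to-end guarantee (Theorem 3.1) and the lower bound (Theorem 3.2). Section 4 presents the wrapper and derives the guarantee from four lemmas. Section 5 derives the lower bound from two more. The appendix proves all six lemmas.

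### 1.1 Related Work

**Edit-Neighboring Streams.** Besides [CSZZ26], the closest work is by Andersson, Chaturvedi, Henzinger and Safavi [ACHS26]. They study counting under a more general edit relation that allows idle steps. Their counter uses random buckets of growing size and noisy checkpoints, and its error has the same order as our latency when $\lambda\le L$. In that range, our upper bound adds a probability-one guarantee for arbitrary primitives under feedback, with a fixed bin size. For $\lambda\gg L$ our rate is smaller than both earlier rates, by a factor of up to $L$. The lower bounds in [ACHS26] concern additive-noise counters and a broader adjacency relation, rather than latency.

**Randomized Buffering.** Random loads combined with a private prefix-sum schedule come from differential obliviousness [CCMS22, ZSCM23]. Random slicing plays a related role in [CLN+23]. We keep this architecture, together with the waiting margin that [CSZZ26] use to handle adaptivity. We change the scheduling noise and the analysis.

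**Tree Noise and Bounded Noise.** Our scheduler starts from the tree mechanism with doubling epochs [DNPR10, CSS11], scaled as in advanced composition [DRV10]. We condition each tree to lie in a box of random radius. This is akin to noise whose density decays with a norm [HT10], in particular the maximum norm [SU16]. Dagan and Kur [DK22] obtain bounded noise for general queries by a different method.

**Lower Bounds for Continual Counting.** Bairaktari, Dahl and Larsen [BDL26] proved tight bounds on the maximum error of counting for constant $\delta$ and for pure DP. Harrison and Leeman [HL26] proved tight bounds for all $\delta\le1/4$; see also [Upa26]. Our Lemma 5.2 uses the method of [HL26]: a clipped martingale score on a four-ary tree, combined with group privacy. The passage to input-independent noise follows [BDKT12, BDL26].

These counting theorems do not give our bound for typical events. The typical error of an optimal counter is smaller than its maximum error by a factor $\sqrt L$. We show that this gap disappears for one-sided errors, and that every private wrapper yields a one-sided counter.

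## 2 Setting and Preliminaries

We use the model of [CSZZ26].

**Wrappers and Pipelines.** One event $f_t$ arrives at each step $t\ge1$. A *wrapper* is a randomized online algorithm that reads the events. After each arrival it emits either $\bot$ or a nonempty *bin* of events that have already arrived. Let $\mathcal B_k$ be the $k$-th bin and $\tau_k$ its emission time. In the *pipeline*, the bin is converted into an update, for example
$$g_k=\frac1{|\mathcal B_k|}\sum_{f\in\mathcal B_k}\mathsf{Clip}_G\big(\nabla f(w^{(\tau_k-1)})\big),\tag{2}$$
where $\mathsf{Clip}_G$ projects onto the Euclidean ball of radius $G$. An interactive *primitive*, with its own randomness, receives $g_k$ and responds at step $\tau_k$. The *view* consists of the emission times and the responses. The models $w^{(t)}$ are computed from the view. Our upper bound allows $g_k$ to be any admissible input to the primitive computed from $\mathcal B_k$ and the current view.

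**Adjacency.** Event streams $F,F'$ are *edit neighbors* if deleting one event from one of them gives the other. As in [CSZZ26], the events of a stream carry distinct tags. Hence, if $F$ and $F'$ first differ at step $i$, their first $i+1$ events reveal which stream has the extra event. Update streams are *Hamming neighbors* if they differ in at most one round, where the two updates may be any admissible inputs.

**Privacy Under Feedback.** In the adaptive game [JRSS23], an adversary extends two neighboring streams one step at a time, based on its view so far. The mechanism runs on one of them. Let $P$ and $P'$ be the two laws of the view. The mechanism is *adaptively $(\varepsilon,\delta)$-DP* if $P(S)\le e^\varepsilon P'(S)+\delta$, and likewise with $P,P'$ exchanged, for every adversary, finite horizon and measurable set $S$.

**Metrics.** The *backlog* $Q_t$ counts the events that have arrived but have not been emitted by the end of step $t$. The *delay* $D(i)$ is the first emission time of $f_i$ minus $i$. It is $\infty$ if $f_i$ is never emitted.

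**Notation.** The law $\mathrm{Geo}(b)$ on $\mathbb Z$ has mass proportional to $e^{-|x|/b}$. We write $\mathrm{clip}(x,E)$ for the projection of $x$ onto $[-E,E]$. The vector $\mathbf 1_{\ge j}$ has ones in positions $j,j+1,\dots$ and zeros elsewhere.

## 3 Overview

**Recipe.** Buffer the events with Algorithm 1 of Section 4.1, form one update per bin, and pass the updates to the primitive.

**Theorem 3.1 (End-to-end privacy at optimal latency).** *Let $0<\varepsilon_b\le1$ and $0<\delta_b\le1/2$. Algorithm 1 has the following properties.*

1. *It emits all events in order, in bins with sizes in $[U,2U]$, where $U=\Theta(\varepsilon_b^{-1}\log(1/\delta_b))$.*
2. *On every execution and for every $t$, both $Q_t$ and $D(t)$ are $O(\Lambda(t,\delta_b)/\varepsilon_b)$.*
3. *Let the primitive be adaptively $(\widehat\varepsilon,\widehat\delta)$-DP for Hamming neighbors, with $\widehat\varepsilon\le1$. Then the pipeline is adaptively*
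$$\big(\varepsilon_b+\widehat\varepsilon,\ \delta_b+(1+e^{\widehat\varepsilon})\widehat\delta\big)\text{-DP}$$
*for edit neighbors. For $\widehat\varepsilon>1$, the same holds with first parameter $\varepsilon_b+2\widehat\varepsilon-1$.*

*Proof idea.* We absorb the edit by resizing the bin that contains it, and shift the scheduling noise so that no emission time changes. Only one update is affected. This fails to be injective in one case: deleting the last event of a bin and deleting the first event of the next can give the same partition. In the first of these cases we move the boundary to each of $\Theta(1/\varepsilon_b)$ positions and average. That comparison involves two updates, but enters the bound with weight only $O(\varepsilon_b)$.

The coefficient of $\widehat\varepsilon$ cannot be less than one. A primitive may apply $\widehat\varepsilon$-randomized response to the bit recording whether some coordinate was ever nonzero, and a single insertion can flip that bit.

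**Gaussian aggregators.** For the lower bound it suffices to consider ordinary noisy SGD. Call a primitive a *$\sigma$-Gaussian aggregator* if its first $k$ responses determine $g_k+\eta_k$, where the noise $(\eta_k)_k$ is centered Gaussian, independent of the inputs, and independent across coordinates. Each entry must have variance at most $\sigma^2$. The noise may be correlated across rounds. Let $\varphi(g)$ be the standard basis vector of the last nonzero coordinate of $g$, with $\varphi(0)=0$.

**Theorem 3.2 (Almost every event must wait).** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2$, and suppose that*
$$\kappa:=T^{1/20}\ge\max\{\sigma,\ \varepsilon^{-1}\ln(1/\delta)\}.$$
*Take any wrapper, the updates (2) with $G=1$, and a $\sigma$-Gaussian aggregator. Assume one of the following:*

- *(a) bins have at most $\kappa$ events, and the aggregator receives $g_k$;*
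- *(b) bins are arbitrary, and the aggregator receives $\varphi(g_k)$.*

*Suppose the view through step $T$ is $(\varepsilon,\delta)$-DP for fixed edit-neighboring streams of linear losses on $\mathbb R^T$. Then, on some stream,*
$$\frac1T\,\mathbb E\,\Big|\Big\{i\le T:\ D(i)\le \frac{c\,\Lambda(T,\delta)}{\varepsilon}\Big\}\Big|\ \le\ C\big(\delta^c+T^{-c}\big).\tag{3}$$

The map $\varphi$ acts on each update separately and takes values in the unit ball, so placing it before a primitive preserves Hamming privacy. Case (b) therefore covers every wrapper that works for all primitives, however its privacy is proved. Once $\delta$ and $1/T$ are below a suitable constant, (3) also bounds the expected average delay and the expected time-averaged backlog from below by $\Omega(\Lambda/\varepsilon)$.

## 4 Ingredients: Confined Scheduling Noise and Boundary Averaging

### 4.1 The Buffering Wrapper

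**Parameters.** Set
$$M=\lceil155/\varepsilon_b\rceil,\qquad \lambda_0=\lceil\ln(16/\delta_b)\rceil,\qquad U=2M(\lambda_0+1).$$
*Epoch* $\ell\ge1$ consists of the bin indices $2^{\ell-1}\le k<2^\ell$. We identify them, in order, with the leaves of a complete binary tree with $\ell$ levels. Put
$$b_\ell=M\sqrt{\ell\min\{\ell,\lambda_0\}},\qquad a_\ell=\lceil6\ell b_\ell\rceil,\qquad r_\ell=M(\lambda_0+\ell+1),\qquad E_\ell=a_\ell+3r_\ell .$$

**The Seed.** A seed $\omega$ consists of the following integer variables. They are independent under the *reference law* $\nu$.

- Each bin $k$ has a load $C_k\in[U,2U]$, with mass proportional to $e^{-|C_k-3U/2|/M}$.
- Each node $v$ of the tree of epoch $\ell$ has an increment $\xi_v\sim\mathrm{Geo}(b_\ell)$.
- Each epoch $\ell$ has a carry $\zeta_\ell\sim\mathrm{Geo}(M)$ and a slack $\rho_\ell\in[0,r_\ell]$, with mass proportional to $e^{-\rho_\ell/M}$.

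Let $Y_v$ be the sum of the increments on the path from the root to $v$, inclusive. Epoch $\ell$ is *accepted* if $|Y_v|\le a_\ell+\rho_\ell$ for all its nodes. A seed is accepted if all its epochs are. The wrapper uses the law $\pi$ obtained by conditioning $\nu$ on acceptance. Epochs remain independent under $\pi$, so each can be sampled when it is reached.

**The Schedule.** Let $A_k=C_1+\dots+C_k$ and $W_\ell=\zeta_1+\dots+\zeta_{\ell-1}$, with $A_0=\tau_0=0$. For $k$ in epoch $\ell$, define
$$Z_k=\mathrm{clip}(Y_k+W_\ell,\,E_\ell),\qquad \tau_k=\max\{\tau_{k-1}+1,\ A_k+Z_k+E_\ell+U+1\}.\tag{4}$$

> **Algorithm 1 (Buffering with confined noise).** Append each arriving event to a first-in, first-out queue. For $k=1,2,\dots$:
>
> 1. If $k$ begins epoch $\ell$, sample $\zeta_\ell$. Then sample $\rho_\ell$ together with the increments of the epoch, redrawing all of these until the epoch is accepted.
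> 2. Sample $C_k$ and compute $\tau_k$ from (4).
> 3. Emit $\bot$ until step $\tau_k$. At that step, remove the first $C_k$ queued events and emit them as $\mathcal B_k$.

**Lemma 4.1 (Latency and Acceptance).** *For every seed, accepted or not, and every $k$ in epoch $\ell$,*
$$A_k+U+1\le\tau_k\le A_k+2E_\ell+U+1.\tag{5}$$
*Parts 1 and 2 of Theorem 3.1 hold. Moreover, a seed drawn from $\nu$ is accepted with probability at least $1/2$, so $\pi\le2\nu$.*

*Intuition:* for small $\delta_b$, a tail bound on ordinary tree noise multiplies $\log(1/\delta_b)$ by the depth. After conditioning, the tree needs only a constant success probability. The small failure probability is paid once, by the scalar slack.

### 4.2 Absorbing an Edit

Fix a horizon $T$ and a deterministic adversary that always submits valid neighboring prefixes of $F,F'$. Only the epochs meeting $\{1,\dots,T+1\}$ matter. We discard the others, which makes the seed space countable. Let $P_\omega$ and $P'_\omega$ be the laws of the view when the pipeline runs with seed $\omega$ on $F$ and on $F'$, respectively.

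A view determines both input prefixes, and hence an *edit* $\chi=(i,\theta)$. Here $i$ is the first step at which they differ. The sign is $\theta=+1$ if $F'$ has the extra event and $\theta=-1$ if $F$ has it. If there is no difference before step $T$, we set $\chi=(T,+1)$. This convention is harmless because, by (5), event $T$ is not emitted within the horizon.

For a pair $(\omega,\chi)$, let $J$ be the index with $A_{J-1}<i\le A_J$, and let $\ell$ be its epoch. Let $\mathrm{cov}(J)$ be the set of roots of the maximal subtrees whose leaves lie in $[J,2^\ell)$. These subtrees partition that interval, and $\mathrm{cov}(J)$ has at most one node on each level. Call the pair *good* if:

- **(G1)** $\rho_{\ell'}\le r_{\ell'}-M$ and $|W_{\ell'}|<2r_{\ell'}$ for every epoch $\ell'$;
- **(G2)** $C_J,C_{J+1}\in[U+M,\,2U-M]$;
- **(G3)** $\sum_{v\in\mathrm{cov}(J)}\big(|\xi_v-\theta|-|\xi_v|\big)/b_\ell\le3/M$.

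A good pair is a *boundary* pair if $\theta=-1$ and $A_J=i$. Otherwise it is an *interior* pair. The *allowed displacements* are $d=0$ for an interior pair and $d\in\{1,\dots,M\}$ for a boundary pair. For an allowed $d$, obtain the seed $\Phi_{\chi,d}(\omega)$ from $\omega$ as follows.

1. Add $\theta+d$ to $C_J$ and subtract $d$ from $C_{J+1}$.
2. Subtract $\theta$ from $\zeta_\ell$ and from $\xi_v$ for every $v\in\mathrm{cov}(J)$.
3. Subtract a further $d$ from the increment of leaf $J$.
4. Add $\max\{1,d\}$ to $\rho_\ell$.

**Lemma 4.2 (Seed Shifting).** *Let $\omega$ be accepted, $(\omega,\chi)$ good, $d$ allowed, and $\omega'=\Phi_{\chi,d}(\omega)$.*

1. *The seed $\omega'$ is accepted and has the same emission times as $\omega$.*
2. *The bins of $F$ under $\omega$ equal those of $F'$ under $\omega'$, except possibly bin $J$ and, for a boundary pair, bin $J+1$.*
3. *For an interior pair, $\pi(\omega)\le e^{6/M}\pi(\omega')$. For a boundary pair, $\pi(\omega)\le e^{4+6/M}\pi(\omega')$.*
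4. *For fixed $\chi$, the map $(\omega,d)\mapsto\omega'$ is injective on interior pairs, and separately on boundary pairs.*

The adversary may learn about the seed before it chooses the edit. The next lemma shows that this knowledge does not let it aim for a pair that is not good.

**Lemma 4.3 (Adaptive Edits Are Good).** *If $\omega\sim\pi$ and the view is drawn from $P_\omega$, then $(\omega,\chi)$ is good with probability at least $1-\delta_b$.*

*Intuition:* under $\nu$, the variables in (G2) and (G3) have not yet influenced the view when the edit is chosen. No union bound over time is needed.

For a set $S$ of views, let $S_\chi$ be the views in $S$ whose edit is $\chi$. For fixed $\omega$, call $\chi$ good, interior or boundary according to the pair $(\omega,\chi)$.

**Lemma 4.4 (Downstream Comparison).** *For every accepted $\omega$, every $d\in\{1,\dots,M\}$ and every measurable $S$,*
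$$\sum_{\chi\text{ good}}P_\omega(S_\chi)\le e^{\widehat\varepsilon}\!\!\sum_{\chi\text{ interior}}\!\!P'_{\Phi_{\chi,0}(\omega)}(S_\chi)+e^{2\widehat\varepsilon}\!\!\sum_{\chi\text{ boundary}}\!\!P'_{\Phi_{\chi,d}(\omega)}(S_\chi)+(1+e^{\widehat\varepsilon})\widehat\delta .$$

### 4.3 Putting the Ingredients Together

*Proof of Theorem 3.1.* Lemma 4.1 gives parts 1 and 2. For part 3, we may condition on the adversary's coins and assume that it is deterministic. The two laws of the view are $P=\sum_\omega\pi(\omega)P_\omega$ and $P'=\sum_\omega\pi(\omega)P'_\omega$.

For each fixed $\chi$, parts 3 and 4 of Lemma 4.2 give
$$\sum_{\omega:\,(\omega,\chi)\text{ interior}}\pi(\omega)\,P'_{\Phi_{\chi,0}(\omega)}(S_\chi)\le e^{6/M}P'(S_\chi)$$
and
$$\frac1M\sum_{d=1}^M\ \sum_{\omega:\,(\omega,\chi)\text{ boundary}}\pi(\omega)\,P'_{\Phi_{\chi,d}(\omega)}(S_\chi)\le\frac{e^{4+6/M}}{M}P'(S_\chi).$$
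The factor $1/M$ survives because different displacements lead to different seeds.

Average Lemma 4.4 over uniform $d$ and over $\omega\sim\pi$. Apply the two bounds, sum over $\chi$, and use Lemma 4.3 for the pairs that are not good. This yields
$$P(S)\le e^{\widehat\varepsilon+6/M}\Big(1+\frac{e^{4+\widehat\varepsilon}}{M}\Big)P'(S)+\delta_b+(1+e^{\widehat\varepsilon})\widehat\delta .$$
The logarithm of the coefficient of $P'(S)$ is at most
$$\widehat\varepsilon+\max\{0,\widehat\varepsilon-1\}+\frac{6+e^5}{M},$$
and the last term is at most $\varepsilon_b$ because $6+e^5<155$. Exchanging $F$ and $F'$ gives the reverse inequality. ∎

## 5 Instantiation and Optimality: Continual DP-SGD

**Instantiation.** Fix a target $(\varepsilon,\delta)$ with $\varepsilon\le1$, and any $\beta\in(0,1)$. Run Algorithm 1 with budget $(\beta\varepsilon,\delta/2)$. By Theorem 3.1, the aggregator may use the budget $((1-\beta)\varepsilon,\delta/8)$, whereas (1) allows it only $(1-\beta)\varepsilon/2$ in the first parameter.

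The Gaussian tree mechanism and the factorization mechanism of [FHU23] both qualify, since they are adaptively private [CSZZ26, Appendix F.1]. Subtracting consecutive prefix sums shows that both are also Gaussian aggregators, with $\sigma=O(\widehat\varepsilon^{-1}\log T\sqrt{\log(1/\widehat\delta)})$ when $G=1$. Thus Theorem 3.2(a) applies to these same pipelines.

**One-Sided Noise.** The lower bound goes through the following object. A random vector $z\in(\mathbb Z\cup\{\infty\})^n$ is a *one-sided $(\varepsilon,\delta)$-mask* if $\Pr[\min_jz_j<0]\le\delta$ and
$$\Pr[z\pm\mathbf 1_{\ge j}\in S]\le e^{2\varepsilon}\Pr[z\in S]+3\delta\tag{6}$$
for every $j$, every set $S$ and both signs. Infinite entries are unaffected by shifts.

**Lemma 5.1 (Private Pipelines Yield Masks).** *Assume the hypotheses of Theorem 3.2, with $T$ larger than an absolute constant. Let $n$ be the largest power of four that is at most $T^{1/4}$. There are a random stream and a one-sided $(\varepsilon,\delta)$-mask $z$ of length $n$ such that, for every integer $0\le B\le\kappa^2-1$,*
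$$\frac1T\,\mathbb E\,|\{i\le T:D(i)\le B\}|\le\frac1n\sum_{j=1}^n\Pr[z_j\le B]+\delta+O(T^{-3/40}).$$

*Intuition:* from the view one can estimate when a long block of events was used. The estimate is almost never earlier than the block's arrival, and it is close to the arrival whenever many events of the block are emitted promptly.

**Lemma 5.2 (Masks Are Large Almost Everywhere).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2$. Put $n=4^h$, $\lambda=\ln(1/\delta)$ and $\mu=\min\{h,\lambda\}$. Every one-sided $(\varepsilon,\delta)$-mask of length $n$ satisfies*
$$\frac1n\sum_{j=1}^n\Pr\Big[z_j\le\frac{c_0\,(h^{3/2}\sqrt\mu+\lambda)}{\varepsilon}\Big]\le C_0e^{-c_0\mu}.$$

*Proof of Theorem 3.2.* By enlarging $C$, we may assume that $T$ and $1/\delta$ exceed any fixed constant. Let $B=\lfloor c\Lambda(T,\delta)/\varepsilon\rfloor$ with $c\le1$. Since $\Lambda\le L^2+\lambda$ and $1/\varepsilon\le\lambda/\varepsilon\le\kappa$, we have $B\le\kappa(L^2+1)\le\kappa^2-1$.

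Apply Lemma 5.1. Its mask has length $4^h$ with $h=\Theta(L)$. For small enough $c$, the integer $B$ is below the threshold of Lemma 5.2. This proves (3) for a random stream, and hence for some fixed stream. ∎

**Neighbor-Preserving Wrappers.** The question left open in [CSZZ26, Section 4.1] concerns neighbor-preserving DP (NPDP) wrappers. We need only one property of this notion [CSZZ26, Theorem C.1]: an $(\varepsilon,\delta)$-NPDP wrapper, followed by a mechanism that is adaptively $(\varepsilon,\delta)$-DP for the wrapper's output relation, is $(2\varepsilon,2\delta)$-DP.

**Corollary 5.3.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon^2$. Suppose a wrapper is $(\varepsilon,\delta)$-NPDP for an output relation under which emission times agree and at most $q\ge1$ bins differ. If $q$ and $\lambda/\varepsilon$ are at most $T^{1/50}$, then (3) holds on some stream, with adjusted absolute constants.*

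*Proof.* We may assume that $T$ is large. Release $\varphi(g_k)$ with fresh Gaussian noise of scale $\sigma=O(q\varepsilon^{-1}\sqrt{\ln(q/\delta)})$. This is adaptively $(\varepsilon/q,\delta/(3q))$-DP for one changed bin, and hence $(\varepsilon,\delta)$-DP for $q$ changed bins by group privacy. Since $\sigma\le T^{1/20}$, Theorem 3.2(b) applies with parameters $(2\varepsilon,2\delta)$. Finally, $\Lambda(T,2\delta)\ge\Lambda(T,\delta)/2$ because $\delta\le1/4$. ∎

**Pure Privacy.** If a pipeline in Theorem 3.2 is $(\varepsilon,0)$-DP for fixed $\varepsilon$, we may take $\delta=e^{-\varepsilon\kappa}$. On some stream, all but a vanishing fraction of the events then wait $\Omega(T^{1/20})$ steps. So pure DP rules out polylogarithmic latency even on average.

## 6 Conclusion

The optimal latency of plug-in buffering for participation privacy is $\Theta(\Lambda(T,\delta)/\varepsilon)$, both in the worst case and for typical events. It can be attained under feedback while charging a primitive with $\widehat\varepsilon\le1$ only once.

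We have not optimized constants, and our $U$ exceeds that of RandBin by a constant factor. The lower bound assumes $\delta\le\varepsilon^2$ and a horizon at least polynomial in $\lambda/\varepsilon$, and its hard streams are high-dimensional. We do not determine the optimal latency for shorter horizons.

# Appendix

## A Analysis of the Wrapper

**Fact A.1.** *Let $X\sim\mathrm{Geo}(b)$.*

1. *For integers $a\ge0$, $\Pr[|X|>a]\le e^{-a/b}$.*
2. *A sum of at most $\ell$ independent copies of $X$ has absolute value at least $a$ with probability at most $2(4/3)^\ell e^{-a/(2b)}$.*
3. *For $\theta=\pm1$, the variable $|X-\theta|-|X|\in\{-1,1\}$ has mean at most $1/(2b)$.*

*Proof.* Put $p=e^{-1/b}$. The probability in part 1 equals $2p^{a+1}/(1+p)\le p^a$. Summing geometric series gives
$$\mathbb E\,e^{X/(2b)}=\frac{(1+\sqrt p)^2}{1+\sqrt p+p}\le\frac43,$$
so part 2 follows from Markov's inequality and symmetry. By symmetry, the mean in part 3 equals $\Pr[X=0]=\tanh(1/(2b))$. ∎

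### A.1 Latency and Sampling

*Proof of Lemma 4.1.* The lower bound in (5) holds because $Z_k\ge-E_\ell$. The upper bound follows by induction on $k$, since $Z_k\le E_\ell$, $A_k\ge A_{k-1}+1$, and $E_\ell$ is nondecreasing. In particular, the events $A_{k-1}+1,\dots,A_k$ have all arrived by step $\tau_k$, and they form bin $k$.

If event $t$ lies in bin $k$ of epoch $\ell$, then (5) gives $D(t)\le3U+2E_\ell$. Since $k\le t$, we have $\ell\le1+\log_2t$, and therefore
$$3U+2E_\ell=O\Big(M\big(\ell^{3/2}\sqrt{\min\{\ell,\lambda_0\}}+\lambda_0\big)\Big)=O\big(\Lambda(t,\delta_b)/\varepsilon_b\big).$$
If event $i$ is the oldest one pending after step $t$, then $Q_t=t-i+1\le D(i)$. This bounds the backlog.

Epoch $\ell$ has fewer than $2^\ell$ nodes. By Fact A.1(2), it is rejected with probability at most $2^\ell\cdot2(4/3)^\ell e^{-3\ell}<2(0.14)^\ell$. These bounds sum to less than $1/2$. ∎

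**Sampling in Small Space.** Rejection sampling stores a whole epoch, but this can be avoided. Fix $\ell$ and a value of $\rho_\ell$. Put $R=a_\ell+\rho_\ell$, and let $p_\ell$ be the mass function of $\mathrm{Geo}(b_\ell)$. For $|y|\le R$, define
$$\mathsf{acc}_0(y)=1,\qquad \mathsf{acc}_s(y)=\sum_{|y'|\le R}p_\ell(y'-y)\,\mathsf{acc}_{s-1}(y')^2 .$$
This is the probability that a subtree with $s$ levels, whose parent has value $y$, stays in $[-R,R]$.

Draw $\rho_\ell$ with mass proportional to $e^{-\rho_\ell/M}\mathsf{acc}_\ell(0)$. Then draw the values $Y_v$ depth first, each with mass proportional to the corresponding summand above. This samples the conditioned law exactly and stores $O(\ell E_\ell)$ numbers.

### A.2 Adaptive Privacy Analysis

*Proof of Lemma 4.2.* Primes denote quantities computed from $\omega'$. The cumulative loads change by
$$A'_k-A_k=\begin{cases}0,&k<J,\\ \theta+d,&k=J,\\ \theta,&k>J.\end{cases}\tag{7}$$

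**Part 1.** Each load changes by at most $M$, so (G2) keeps the loads in $[U,2U]$. By (G1), $\rho'_\ell\le r_\ell$. A node value $Y_v$ changes by $0$ or $-\theta$, except at leaf $J$, where it changes by $-\theta-d$. Since $d\ge1$ implies $\theta=-1$, every change has magnitude at most $\max\{1,d\}$. The slack grows by that amount, so $\omega'$ is accepted.

The carry sums of later epochs change by $-\theta$. By (G1), they remain at most $2r_{\ell'}$ in absolute value. Together with acceptance, this shows that the clipping in (4) is inactive for both seeds. Hence $Z'_k-Z_k$ is the negative of (7) for every $k$. Thus $A_k+Z_k$ is unchanged, and so is $\tau_k$.

**Part 2.** Bins before $J$ contain only positions below $i$, where the streams agree. A later bin, other than bin $J+1$ of a boundary pair, has both endpoints shifted by $\theta$. Its positions in $F$ exceed $i$, and $f'_{t+\theta}=f_t$ for all $t>i$. It therefore has the same contents under both seeds.

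**Part 3.** Both seeds are accepted, so $\pi(\omega)/\pi(\omega')=\nu(\omega)/\nu(\omega')$. By (G3), shifting the increments in $\mathrm{cov}(J)$ contributes a factor of at most $e^{3/M}$. The carry contributes at most $e^{1/M}$.

If $d=0$, then $C_J$ and $\rho_\ell$ each contribute at most $e^{1/M}$. If $d\ge1$, then $C_J$, $C_{J+1}$, $\rho_\ell$ and the further change at leaf $J$ each contribute at most $e$. Here we use $d\le M\le b_\ell$.

**Part 4.** In every case $A'_{J-1}<i\le A'_J$. This is immediate for $\theta=+1$. For an interior pair with $\theta=-1$, it follows from $A_J>i$. For a boundary pair, it follows from $A'_J=i-1+d$. Thus $\omega'$ and $i$ determine $J$, and in the boundary case they also determine $d$. Given $J$, $\theta$ and $d$, the map is a translation, so $\omega$ is determined. ∎

*Proof of Lemma 4.3.* By (5), the pipeline is well defined for every seed. Since $\pi\le2\nu$, it suffices to bound the failure probability by $8e^{-\lambda_0}\le\delta_b/2$ when $\omega\sim\nu$.

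By the geometric tail of the slack and Fact A.1(2), condition (G1) fails with probability at most
$$\sum_{\ell\ge1}\Big(e^{-\lambda_0-\ell}+2(4/3)^\ell e^{-\lambda_0-\ell-1}\Big)\le2e^{-\lambda_0}.$$

For $j\le T$, let $\mathcal F_j$ be generated by $C_1,\dots,C_{j-1}$, by $Z_1,\dots,Z_{j-1}$, and by all the coins of the primitive. By (5), $\tau_j\ge A_{j-1}+2U+1$. Hence, within the horizon, $\mathcal F_j$ determines the view through step $A_{j-1}+2U$ and the inputs through the following step. It therefore determines the event
$$I_j=\{A_{j-1}<i\le A_{j-1}+2U\},$$
and it determines $\theta$ on that event. Note that $J=j$ implies $I_j$. Also, at most two of the events $I_j$ occur, because all loads are at least $U$.

Under $\nu$, the loads $C_j,C_{j+1}$ are independent of $\mathcal F_j$. So are the increments in $\mathrm{cov}(j)$, since these nodes have no leaf before $j$. We bound the conditional probability that (G2) or (G3) fails at index $j$.

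A load violates (G2) only if it deviates from $3U/2$ by more than $M\lambda_0$. Truncation only reduces this tail, so by Fact A.1(1) each of the two loads does so with probability at most $e^{-\lambda_0}$.

Let $\ell$ be the epoch of $j$. The sum in (G3) has at most $\ell$ independent terms in $[-1/b_\ell,1/b_\ell]$. If $\ell\le\lambda_0$, then $b_\ell=M\ell$, and the sum never exceeds $1/M$. Otherwise $b_\ell^2=M^2\ell\lambda_0$. The mean is then at most $\ell/(2b_\ell^2)\le1/M$ by Fact A.1(3). By Hoeffding's inequality, the sum exceeds its mean by $2/M$ with probability at most
$$\exp\Big(-\frac{(2/M)^2b_\ell^2}{2\ell}\Big)=e^{-2\lambda_0}.$$

Consequently, (G2) or (G3) fails at the index $J$ with probability at most $3e^{-\lambda_0}\sum_j\Pr[I_j]\le6e^{-\lambda_0}$. ∎

*Proof of Lemma 4.4.* Fix $\omega$ and $d$. We construct an adversary for the primitive that produces three update streams, called tracks $0$, $1$ and $2$. It simulates the pipeline adversary, showing it the primitive's $k$-th response at step $\tau_k(\omega)$.

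Consider a round $k$ with $\tau_k\le T$. By (5), the inputs through step $A_k+1$ are known. So the constructed adversary knows whether $k\ge J$, and if so it knows $\chi$. It computes the three updates from the current view as follows.

- Track $0$ uses bin $k$ of $F$ under $\omega$.
- If $k<J$, or if $\chi$ is not good, tracks $1$ and $2$ copy track $0$.
- Otherwise, let $\omega'$ be $\Phi_{\chi,0}(\omega)$ for interior $\chi$ and $\Phi_{\chi,d}(\omega)$ for boundary $\chi$. Track $2$ uses bin $k$ of $F'$ under $\omega'$. Track $1$ copies track $2$ if $k=J$, and copies track $0$ if $k>J$.

The events needed by track $2$ have arrived, because $\omega'$ satisfies (5) and has the same emission times as $\omega$.

Along every view, tracks $0$ and $1$ differ at most in round $J$. By Lemma 4.2(2), tracks $1$ and $2$ differ at most in round $J+1$, and only for boundary $\chi$. Let $P^{(0)},P^{(1)},P^{(2)}$ be the laws of the simulated view when the primitive receives the respective track. Then $P^{(0)}=P_\omega$, and the primitive's guarantee applies to each consecutive pair of laws.

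Let $S^{\rm int}$ and $S^{\rm bd}$ be the unions of the sets $S_\chi$ over interior and boundary $\chi$. Then
$$\begin{aligned}P^{(0)}(S^{\rm int}\cup S^{\rm bd})&\le e^{\widehat\varepsilon}P^{(1)}(S^{\rm int})+e^{\widehat\varepsilon}P^{(1)}(S^{\rm bd})+\widehat\delta\\&\le e^{\widehat\varepsilon}P^{(1)}(S^{\rm int})+e^{2\widehat\varepsilon}P^{(2)}(S^{\rm bd})+(1+e^{\widehat\varepsilon})\widehat\delta .\end{aligned}$$

Finally, fix a good $\chi$. Along any view with edit $\chi$, track $2$ sends exactly the updates that the pipeline sends on $F'$ with seed $\omega'$, at the same steps. With the primitive's coins fixed, one experiment therefore produces such a view if and only if the other does. Hence $P^{(2)}(S_\chi)=P'_{\omega'}(S_\chi)$. For interior $\chi$, the same argument applies to track $1$. Substituting these identities proves the lemma. ∎

## B Proofs for the Lower Bound

### B.1 From a Pipeline to a Mask

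*Proof of Lemma 5.1.* Put $R=\lceil\lambda/\varepsilon\rceil\le\kappa+1$ and $m=\lfloor T/n\rfloor-2R$.

**1. The streams.** For $\gamma\in\{0,\dots,2R\}^n$, define a stream $F_\gamma$ as follows. For $j=1,\dots,n$, it contains $\gamma_j$ *fillers* followed by the *probes* $(j,1),\dots,(j,m)$. It ends with a fixed infinite sequence of fillers.

Fillers have zero loss, and the tag of the $a$-th filler in gap $j$ depends only on $(j,a)$. Probe $(j,r)$ is the linear loss whose gradient is the basis vector of coordinate $(j-1)m+r$. We denote this coordinate by $[j,r]$. The probe arrives at step $p_j+r\le T$, where
$$p_j=p_j(\gamma)=(j-1)m+\gamma_1+\dots+\gamma_j .$$
Increasing $\gamma_j$ by one is a single edit, and it adds $\mathbf 1_{\ge j}$ to the vector $p$. Draw the $\gamma_j$ independently, with mass proportional to $e^{-\varepsilon|\gamma_j-R|}$.

**2. The estimates.** Let $u_t$ be the vector given to the aggregator at step $t$, and let $\widehat u_t$ be its noisy version recovered from the view. Set both to zero if no bin is emitted at step $t$, or if $t>T$. For integers $o\ge0$, define
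$$\Gamma(j,o)=\sum_{r=1}^m u_{o+r}[j,r],\qquad \widehat\Gamma(j,o)=\sum_{r=1}^m\widehat u_{o+r}[j,r].$$
Put $K=\kappa^2\sqrt m$. Let $y_j$ be the least $o$ with $\widehat\Gamma(j,o)\ge K$, or $\infty$ if there is none. The vector $y$ is a function of the view. Define $z=y-p(\gamma)$.

**3. Stability under shifts.** Fix $j$ and a sign, and obtain $\gamma'$ by changing $\gamma_j$ to $\gamma_j\mp1$. Then $z\pm\mathbf 1_{\ge j}=y-p(\gamma')$. The event $\gamma_j\in\{0,2R\}$ has probability at most $2e^{-\varepsilon R}\le2\delta$. For every other $\gamma$, privacy gives
$$\Pr_{F_\gamma}[y-p(\gamma')\in S]\le e^\varepsilon\Pr_{F_{\gamma'}}[y-p(\gamma')\in S]+\delta .$$
The map $\gamma\mapsto\gamma'$ is injective, and the mass of $\gamma$ is at most $e^\varepsilon$ times that of $\gamma'$. Summing over $\gamma$ proves (6).

**4. One-sidedness.** Condition on $\gamma$ and the wrapper's coins. Then $\widehat\Gamma(j,o)-\Gamma(j,o)$ is a sum of at most $m$ noise entries from distinct coordinates. It is thus a centered Gaussian of variance at most $m\kappa^2$, and it vanishes for $o\ge T$. Let $\mathcal E$ be the event that all these differences are less than $K$ in absolute value. For large $T$,
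$$\Pr[\mathcal E^c]\le2T^2e^{-\kappa^2/2}\le e^{-\kappa}\le\delta .$$
A probe cannot be emitted before it arrives, so $\Gamma(j,o)=0$ for $o<p_j$. On $\mathcal E$ we therefore have $z_j\ge0$ for all $j$. Hence $z$ is a one-sided mask.

**5. Counting prompt events.** Call a probe *prompt* if it is emitted by step $T$ with delay at most $B$. Let $N_j$ be the number of prompt probes in block $j$. We claim that
$$\sum_{o=p_j}^{p_j+B}\Gamma(j,o)\ge\frac{N_j}{\kappa^2}-1.\tag{8}$$
All entries of the vectors $u_t$ are nonnegative. In case (a), each prompt probe contributes at least $1/\kappa$, and (8) follows.

In case (b), consider a prompt probe $(j,r)$ with $r\le m-B$. It is first emitted at a step $t\le p_j+m$, before any later block begins. The newest probe in its bin is therefore some $(j,r')$ with $r'\ge r$. Then $u_t[j,r']=1$ and $0\le t-p_j-r'\le B$, so step $t$ contributes $1$ to (8). At most $B+1\le\kappa^2$ prompt probes are first emitted at any one step. The sum is thus at least $(N_j-B)/(B+1)$, which proves (8).

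Now suppose that $\mathcal E$ holds and $z_j>B$. Each of the at most $\kappa^2$ terms on the left of (8) is then below $2K$, so $N_j\le3\kappa^6\sqrt m$.

An event $i\le T$ with $D(i)\le B$ is a prompt probe, a filler, or one of the last $B$ events. There are at most $n(2R+1)$ fillers among the first $T$ events. Hence
$$\mathbb E\,|\{i\le T:D(i)\le B\}|\le m\sum_{j}\Pr[z_j\le B]+\delta T+3\kappa^6n\sqrt m+n(2R+1)+B .$$
We have $m\le T/n$, $\kappa^6=T^{3/10}$ and $n\sqrt m\le T^{5/8}$. The last three terms therefore total $O(T^{37/40})$. Dividing by $T$ proves the lemma. ∎

### B.2 Typical Size of One-Sided Noise

The score below follows Harrison and Leeman [HL26], with subtree minima in place of their midranges and means. The new step is a count along a single path. It shows that one small entry makes the score sensitive to a shift at that entry, even when other entries are huge or infinite.

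*Proof of Lemma 5.2.* By enlarging $C_0$, assume that $\mu\ge2^{16}$. Iterating (6) gives, for every integer $k\ge1$,
$$\Pr[z\pm k\mathbf 1_{\ge j}\in S]\le e^{2k\varepsilon}\big(\Pr[z\in S]+3k\delta\big).\tag{9}$$
Since $1/\varepsilon\le\delta^{-1/2}$, we also have
$$4k\delta\,e^{2k\varepsilon}\le\lambda\delta^{1/4}\qquad\text{whenever }k\le\lambda/(8\varepsilon).\tag{10}$$

**1. The additive term.** Apply (9) with the minus sign, $k=\lfloor\lambda/(8\varepsilon)\rfloor$ and $S=\{x:x_j<0\}$. Since $\Pr[z\in S]\le\delta$, (10) gives
$$\Pr\big[z_j<\lfloor\lambda/(8\varepsilon)\rfloor\big]\le\lambda\delta^{1/4}.\tag{11}$$

**2. The score.** For the rest of the proof, set
$$k=\lfloor2^{-15}\mu/\varepsilon\rfloor\ge2^{-16}\mu/\varepsilon,\qquad s=k\sqrt{h/\mu}\ge k,\qquad \Delta=\frac{kh}{64s}.$$
Identify $1,\dots,n$ with the leaves of a complete four-ary tree of height $h$. Write $v1,\dots,v4$ for the children of $v$, from left to right.

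For a fixed vector $x\in(\mathbb Z\cup\{\infty\})^n$, let $m_v$ be its minimum over the leaves below $v$. Define
$$\psi_v(x)=\mathrm{clip}\Big(\frac{m_{v3}-m_{v1}}{2s},\,1\Big)$$
if both minima are finite, and $\psi_v(x)=0$ otherwise. The score $X(x,j)$ is a sum along the path from the root to leaf $j$. A step from $v$ to $v2$ contributes $\psi_v(x)$, a step to $v4$ contributes $-\psi_v(x)$, and the other steps contribute zero.

Let $\mathbf j$ be a uniform leaf, independent of $z$. For fixed $x$, the contributions to $X(x,\mathbf j)$ are martingale differences in $[-1,1]$. Azuma's inequality gives, for either sign,
$$\Pr[\pm X(x,\mathbf j)\ge\Delta]\le e^{-\Delta^2/(2h)}=e^{-\mu/2^{13}}.\tag{12}$$

**3. Marked steps.** Given $x$, mark one child of each internal node $v$:

- mark $v1$ if $m_{v1}>m_v+s$;
- otherwise, mark $v3$ if $m_{v3}>m_v+s$;
- otherwise, mark $v2$.

The number of marked nodes on the path to $\mathbf j$ is binomial with parameters $(h,1/4)$. By Hoeffding's inequality, it is less than $h/8$ with probability at most $e^{-h/32}$.

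Suppose that $x\ge0$, that $x_j\le sh/16$, and that the path to $j$ has at least $h/8$ marked nodes. We claim that
$$X(x+k\mathbf 1_{\ge j},\,j)\ge X(x,j)+2\Delta.\tag{13}$$
Along the path, $m_v$ is nondecreasing and stays in $[0,sh/16]$. Each step to a marked first or third child increases it by more than $s$, so there are at most $h/16$ such steps. At least $h/16$ steps therefore go to a marked second child. At each of them, $m_{v1}$ and $m_{v3}$ both lie in $[m_v,m_v+s]$.

Now add $k\mathbf 1_{\ge j}$ to $x$. At a step to $v4$, the leaves below $v1$ and $v3$ precede $j$, so $\psi_v$ is unchanged. At a step to $v2$, the minimum $m_{v1}$ is unchanged and $m_{v3}$ grows by $k$, so $\psi_v$ does not decrease. If that second child is marked, then $|m_{v3}-m_{v1}|\le s$. Since $k\le s$, clipping is inactive and $\psi_v$ grows by exactly $k/(2s)$. The total increase is at least $kh/(32s)=2\Delta$, which proves (13).

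**4. Applying stability.** Inequality (13) forces $X(x,j)\le-\Delta$ or $X(x+k\mathbf 1_{\ge j},j)\ge\Delta$. Taking $x=z$ and $j=\mathbf j$, we obtain
$$\Pr[z_{\mathbf j}\le sh/16]\le\delta+e^{-h/32}+\Pr[X(z,\mathbf j)\le-\Delta]+\Pr[X(z+k\mathbf 1_{\ge\mathbf j},\mathbf j)\ge\Delta].$$
The third term is bounded by (12). For the fourth, apply (9) for each fixed $j$ with $S=\{x:X(x,j)\ge\Delta\}$, and then average over $j$. Using (10), (12) and $2k\varepsilon\le\mu/2^{14}$, we get
$$\Pr[z_{\mathbf j}\le sh/16]\le\delta+e^{-h/32}+2e^{-\mu/2^{14}}+\lambda\delta^{1/4}.\tag{14}$$

Finally, $sh/16\ge2^{-20}h^{3/2}\sqrt\mu/\varepsilon$. Take $c_0=2^{-21}$. The lemma follows from (14) if $h^{3/2}\sqrt\mu\ge\lambda$, and from (11) otherwise. ∎
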